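\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Generalization for In-Context\\ Operator Learning on Probability Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cole, Wang, Chen, Lu and Lai bound the generalization gap of an optimal transport operator learned in context over a manifold of tasks. We give a one-page proof of a stronger bound. The unbiased training loss is an average of losses that use only \emph{two samples per task}. Once these samples and the task are rounded to a finite set, only a binomial variance remains to be estimated. The proof needs no chaining, Rademacher complexity or entropy of a function class, and the bound is uniform in the number of samples per task. The printed statement needs two corrections, as we show by counterexamples: a regularity condition on the kernel, which the original proof also uses, and a logarithmic factor in dimension six. We also give short proofs of the same authors' two bounds for Gaussian tasks, without their assumption on eigenprojections.
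\end{abstract}

\noindent\textbf{Keywords:} Optimal Transport; In-Context Learning; Generalization Bounds; U-Statistics.

\section{Introduction}

An in-context solver for optimal transport receives a few samples from each of two probability measures and returns a map that carries the first measure approximately to the second. It is trained once, on many pairs of measures, and is then used on new pairs. The basic statistical question is how much is lost by training on finitely many pairs and samples.

Cole, Wang, Chen, Lu and Lai \cite{CWCLL} study this question when the pairs of measures on $\R^d$ lie on a manifold of dimension $m$. Training uses $N$ pairs, each with a prompt of size $s$ and $n$ samples on which the loss is evaluated. Their main result \cite[Theorem~1]{CWCLL} bounds the expected generalization gap by a constant times
\begin{equation}\label{eq:source}
N^{-\frac{1}{4\max\{d,m\}}}+N^{-\frac14}n^{\frac{d+1}{3}}+N^{\frac{1}{8\max\{d,m\}}}s^{-\frac12}+n^{-\frac{1}{\max\{6,d\}}}+s^{-\frac{1}{\max\{6,d\}}}.
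\end{equation}
Their proof treats the two parts of the loss separately. For the transport cost, it couples two training sets and uses a random net of the manifold. For the maximum mean discrepancy (MMD) penalty, it truncates the data, passes to a biased estimator, and applies symmetrization, contraction and chaining. Chaining in turn needs the entropy of a Lipschitz class on a set of empirical measures, which is estimated through Wasserstein concentration.

Our proof keeps the unbiased estimator and treats the whole loss at once. The empirical risk is an average, over pairs of sample indices, of ordinary means of $N$ independent variables. So the case $n=2$ controls every $n$. Apart from its prompt, a task with $n=2$ is a finite-dimensional object, and a single finite partition suffices. The only auxiliary fact is the classical rate at which a prompt approaches its task. This rate is also used in \cite{CWCLL}, and we include its proof.

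\paragraph{Summary of main results}
\begin{itemize}
\item In the nonparametric setting, the first four terms of \eqref{eq:source} can be replaced by the single term $N^{-1/(m+6d+2)}$, which never exceeds their sum (Theorem~\ref{thm:main}). In particular, two samples per task are enough.
\item The printed form of \cite[Theorem~1]{CWCLL} needs two corrections. We assume that the kernel is Lipschitz, as the original proof does. When $d=6$, the last term of \eqref{eq:source} acquires a factor $(\log s)^{1/6}$. The statement is false if either correction is omitted (Proposition~\ref{prop:counter}).
\item In the parametric setting, three short lemmas give both the excess loss bound and the transport map bound of \cite[Theorems~2 and~3]{CWCLL} (Theorem~\ref{thm:gauss}). This part is independent of the first.
\end{itemize}

\subsection{Related work}

\paragraph{In-context learning on probability measures.}
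The setting and the bounds to be proved come from \cite{CWCLL}, and we know of no other proof of them. The training objective goes back to Huang and Lai \cite{HL}. Mroueh \cite{Mroueh} earlier derived in-context generalization from Wasserstein regularity of the predictor. Learning from a bounded number of samples per task is known to be possible in other models, including metalearning \cite{Ali} and conditional generation with an unbiased MMD loss \cite{Martino}.

\paragraph{U-statistics and finite partitions.}
Writing a U-statistic as an average of sums of independent variables is Hoeffding's device \cite{Hoeffding}; see \cite{CLV} for its use in risk minimization. Comparing empirical and true frequencies on a finite partition appears in Dudley \cite{Dudley}. It is also the basis of the robustness bounds of Xu and Mannor \cite{XM}, extended to pairwise losses in \cite{BH}. What we add is that these two devices, applied across tasks, give all of \eqref{eq:source}.

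\paragraph{Empirical measures in Wasserstein distance.}
The prompt estimate is due to Fournier and Guillin \cite{FG}, following \cite{DSS}. Their proof for $W_p$ under a $q$-th moment excludes $q=dp/(d-p)$, which for $p=2$ and $q=3$ means $d=6$. Lei \cite[Theorem~3.1]{Lei} covers this case with a factor $(\log s)^{1/2}$.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The space $\cP_2$ consists of the probability measures on $\R^d$ with finite second moment. On pairs $p=(p_0,p_1)\in\cP_2\times\cP_2$ we use the metric
\[
D(p,p')=W_2(p_0,p_0')+W_2(p_1,p_1').
\]
Constants $C,c>0$ may change from line to line and never depend on $N,n,s$. As in \cite{CWCLL}, minimizers are assumed to exist and to be chosen measurably.

\subsection{Organization}
Section~\ref{sec:setup} describes the two models and Section~\ref{sec:results} states the results. Section~\ref{sec:nonpar} proves the main theorem, and Section~\ref{sec:par} treats Gaussian tasks. Appendix~\ref{app:prompt} proves the prompt estimate, and Appendix~\ref{app:counter} contains the counterexamples.

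\section{Problem setup}\label{sec:setup}

\subsection{Non-parametric setup}
A \emph{task} $\tau=(\rho_0,\rho_1)$ is drawn from a probability measure $\mu$ on a set $\cM\subset\cP_2\times\cP_2$. Its \emph{prompt} $\hat\tau=(\hat\rho_0,\hat\rho_1)$ consists of the empirical measures of $s$ independent samples from each of $\rho_0,\rho_1$. A predictor $G$ maps a pair of measures $p$ and a query $x\in\R^d$ to a point $G(p;x)\in\R^d$. For $\lambda\ge0$ and a positive definite kernel $k$, its risk is
\[
\cR(G)=\E_{\tau,\hat\tau}\Big[\int|G(\hat\tau;x)-x|^2\,\rho_0(dx)+\lambda\MMD^2\big(G(\hat\tau;\cdot)_\#\rho_0,\rho_1\big)\Big],
\]
where $\MMD^2(\alpha,\beta)=\iint k\,d(\alpha-\beta)\,d(\alpha-\beta)$; see \cite{Gretton}.

The training set $\Lambda$ contains $N$ independent tasks $\tau^l=(\rho_0^l,\rho_1^l)$. Each comes with a prompt $\hat\tau^l$ and independent samples $x_1^l,\dots,x_n^l\sim\rho_0^l$ and $y_1^l,\dots,y_n^l\sim\rho_1^l$, where $n\ge2$. With $g_i^l=G(\hat\tau^l;x_i^l)$, the empirical risk is
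\begin{equation}\label{eq:emp}
\cR_\Lambda(G)=\frac1N\sum_{l=1}^N\frac{1}{n(n-1)}\sum_{i\ne j}\Big[|g_i^l-x_i^l|^2+\lambda\big(k(g_i^l,g_j^l)-2k(g_i^l,y_j^l)+k(y_i^l,y_j^l)\big)\Big].
\end{equation}
This is the mean transport cost plus $\lambda$ times the unbiased estimator of $\MMD^2$. Let $G^*$ and $G^*_\Lambda$ minimize $\cR$ and $\cR_\Lambda$ over a class $\cF$.

\subsection{Parametric setup}\label{sec:parsetup}
Here $\rho_0=\cN(0,I)$ and $\rho_1=\cN(0,\Sigma)$, with $\Sigma=U\,\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)\,U^T$. The orthogonal matrix $U$ is fixed, and the $\sigma_i$ are random with $0<\sigma_{\min}\le\sigma_i\le\sigma_{\max}$.

\paragraph{Loss function.}
Given $\Sigma$, a task supplies independent samples $y_1,\dots,y_{2n}\sim\cN(0,\Sigma)$. The first $n$ form the prompt, and $\Sigma_n=\frac1n\sum_{i>n}y_iy_i^T$. With the kernel $\langle x,y\rangle^2$, a predictor $G(x)=G(y_1,\dots,y_n;x)$ has risk
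\[
\cR(G)=\E\Big[\E_x|G(x)-x|^2+\lambda\big\|\E_x[G(x)G(x)^T]-\Sigma_n\big\|^2\Big],\qquad x\sim\cN(0,I).
\]
Let $G^\dagger$ minimize $\cR$ over all measurable predictors.

\paragraph{Transformer hypothesis class.}
Fix $M\ge1$. The class $\Theta$ consists of the triples $\theta=(Q,W,\psi)$ in which $Q,W\in\R^{d\times d}$ satisfy $\|Q\|\le\sqrt d$ and $\|W\|_{\rm op}\le\sqrt d$, and $\psi(t)=\sum_jc_j(w_jt+b_j)^+$ is a finite sum with \emph{path norm} $\sum_j|c_j|(|w_j|+|b_j|)\le M$. The predictor is $x\mapsto A_\theta x$, where $\psi$ acts coordinatewise and
\[
A_\theta=Q\Big(\frac1n\sum_{i=1}^n\psi(Wy_i)\psi(Wy_i)^T\Big)Q^T .
\]
Its loss on one task is $\ell_\theta=\|A_\theta-I\|^2+\lambda\|A_\theta^2-\Sigma_n\|^2$, so that $\cR(\theta)=\E\ell_\theta$. The estimator $\hat\theta$ minimizes the mean $\cR_\Lambda(\theta)$ of $\ell_\theta$ over $N$ independent tasks.

\section{Main results}\label{sec:results}

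\subsection{Generalization error for nonparametric problem}

\begin{assum}\label{ass:cover}
For every $\eps\in(0,1]$, the set $\cM$ is covered by at most $K_\cM\eps^{-m}$ balls of $D$-radius $\eps$.
\end{assum}

This holds for the compact $m$-dimensional Riemannian submanifolds of \cite{CWCLL}, whose proof uses the same covering estimate. The geometry of $\cM$ enters our constants only through $K_\cM$ and $m$, and $\mu$ need not be uniform. The next two assumptions are those of \cite{CWCLL}.

\begin{assum}\label{ass:lip}
Every $G\in\cF$ satisfies $|G|\le M_\cF$ and $|G(p;x)-G(p';x')|\le L_\cF\big(D(p,p')+|x-x'|\big)$.
\end{assum}

\begin{assum}\label{ass:moment}
Both measures of every task in $\cM$ satisfy $\int|x|^3\rho(dx)\le\widetilde M$.
\end{assum}

\begin{assum}\label{ass:kernel}
The kernel $k$ is bounded and Lipschitz on $\R^d\times\R^d$.
\end{assum}

The Gaussian, Laplace and inverse multiquadric kernels all qualify. The printed hypothesis \cite[Assumption~5]{CWCLL} asks for a bounded, measurable, characteristic kernel whose RKHS functions vanish at infinity. A Lipschitz constant $L_k$ is introduced only later, in the proof of \cite[Lemma~2]{CWCLL}. We do not need the kernel to be characteristic.

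The prompt size enters through the rate
\[
r_d(s)=s^{-1/\max\{6,d\}}\quad(d\ne6),\qquad r_6(s)=\big(\log(es)/s\big)^{1/6}.
\]

\begin{thm}[Generalization gap]\label{thm:main}
Under Assumptions~\ref{ass:cover}--\ref{ass:kernel}, for all $N,s\ge1$ and $n\ge2$,
\begin{equation}\label{eq:main}
\E\big|\cR(G^*_\Lambda)-\cR(G^*)\big|\le C\Big(N^{-\frac1{m+6d+2}}+r_d(s)\Big).
\end{equation}
Here $C$ depends only on $\lambda$, $d$ and the constants in the assumptions. Moreover,
\begin{equation}\label{eq:compare}
N^{-\frac1{m+6d+2}}\le N^{-\frac1{4\max\{d,m\}}}+N^{-\frac14}n^{\frac{d+1}3}+n^{-\frac16}.
\end{equation}
Hence the gap is at most $C$ times \eqref{eq:source}, with the last term replaced by $r_6(s)$ when $d=6$.
\end{thm}

Neither departure from the printed statement can be dropped. Thus no proof can give that statement literally.

\begin{prop}[Failure of the uncorrected statement]\label{prop:counter}
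In each case below there is a sequence of problems satisfying the hypotheses of \cite[Theorem~1]{CWCLL}, with $\lambda=1$, $M_\cF=L_\cF=2$, a fixed $\widetilde M$, a fixed kernel, and $\cM$ a unit circle of reach $1$.
\begin{enumerate}
\item[(a)] For $d=3$ and a suitable non-Lipschitz kernel, the expected gap is at least $c/\log N$ as $N\to\infty$, while \eqref{eq:source} is $O(N^{-1/60})$.
\item[(b)] For $d=6$ and the Gaussian kernel, the expected gap is at least $c\,r_6(s)$ as $s\to\infty$, while \eqref{eq:source} is $O(s^{-1/6})$.
\end{enumerate}
\end{prop}

\subsection{Generalization error for parametric problem}

\begin{thm}[Excess loss and transport map error]\label{thm:gauss}
In the setting of Section~\ref{sec:parsetup}, let $\lambda\ge0$ and
\[
\cE=\frac{M^8\log^5(3N)}{\sqrt N}+\frac1n+\frac1{M^4}+\frac1{(1+\lambda)^2}.
\]
For each fixed $\gamma\ge1$, with probability at least $1-N^{-\gamma}$ over the training set,
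\[
\cR(\hat\theta)-\cR(G^\dagger)\le C(1+\lambda)\cE
\qquad\text{and}\qquad
\E\big\|A_{\hat\theta}-\Sigma^{1/2}\big\|^2\le C\cE ,
\]
where the expectation is over a new task and prompt. Both bounds also hold in expectation over the training set. For fixed $\gamma$, the constant $C$ is polynomial in $d$, $\sigma_{\max}$ and $1/\sigma_{\min}$.
\end{thm}

Since
\[
(1+\lambda)\cE\le\frac{(1+\lambda)M^8\log^5(3N)}{\sqrt N}+\frac1{\sqrt n}+\frac\lambda n+\frac1{M^2}+\frac\lambda{M^4}+\frac1\lambda,
\]
the first bound contains \cite[Theorem~2]{CWCLL}. The second contains the general estimate of \cite[Theorem~3]{CWCLL}. It needs neither the assumption on eigenprojections nor the exponential remainder term of that theorem.

\begin{rmk}
The transport map error is $\tilde O(1/n)$ when $\lambda\ge\sqrt n$, $M\ge n^{1/4}$ and $N\ge n^2M^{16}$. One choice is $M=n^{1/4}$ and $N=n^6$. The example in \cite[Theorem~3]{CWCLL} takes $M\approx\sqrt n$ and prints $N=\Omega(n^{-6})$. For that $M$, both their bound and ours require $N$ of order $n^{10}$ to give this rate.
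\end{rmk}

\section{Proof for non-parametric problem}\label{sec:nonpar}

We use the following standard fact. For $d\ne6$ it is \cite[Theorem~1]{FG} with $p=2$ and $q=3$. Appendix~\ref{app:prompt} proves it for all $d$.

\begin{lem}[Prompt estimate]\label{lem:prompt}
Let $\int|x|^3\rho(dx)\le\widetilde M$, and let $\hat\rho$ be the empirical measure of $s$ independent samples from $\rho$. Then $\E W_2^2(\hat\rho,\rho)\le C(d,\widetilde M)\,r_d(s)^2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{I: Two samples per task.}
For $z=(x,x',y)\in\R^{3d}$ put
\[
h_G(p,z)=|G(p;x)|^2-2\langle G(p;x),x\rangle+\lambda k\big(G(p;x),G(p;x')\big)-2\lambda k\big(G(p;x),y\big).
\]
Since $G$ and $k$ are bounded and Lipschitz, we have, uniformly in $G\in\cF$,
\begin{equation}\label{eq:h}
|h_G(p,z)|\le C(1+|z|),\qquad |h_G(p,z)-h_G(p',z')|\le C(1+|z|)\big(D(p,p')+|z-z'|\big).
\end{equation}
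Let $P$ be the law of $(\tau,\hat\tau,z)$, where $z\sim\rho_0\otimes\rho_0\otimes\rho_1$ given $(\tau,\hat\tau)$, and write $Ph_G=\E h_G(\hat\tau,z)$. For fixed $i\ne j$, the $N$ triples $(\tau^l,\hat\tau^l,(x_i^l,x_j^l,y_j^l))$ are independent with law $P$. Let $P_N^{ij}$ be their empirical measure. Up to terms that do not depend on $G$, we have $\cR(G)=Ph_G$, and by \eqref{eq:emp} the empirical risk $\cR_\Lambda(G)$ is the average of $P_N^{ij}h_G$ over $i\ne j$. Since $\cR_\Lambda(G^*_\Lambda)\le\cR_\Lambda(G^*)$, it follows that, with $P_N=P_N^{12}$,
\begin{equation}\label{eq:reduce}
\E\big|\cR(G^*_\Lambda)-\cR(G^*)\big|\le2\,\E\sup_{G\in\cF}\big|(P_N-P)h_G\big| .
\end{equation}

\emph{II: Rounding.}
Let $\eps=N^{-1/(m+6d+2)}$. Fix a cover as in Assumption~\ref{ass:cover}, and let $[\tau]$ be the center of the first ball containing $\tau$. If $|z|>1/\eps$, set $[z]=0$. Otherwise obtain $[z]$ by rounding each coordinate toward zero to a multiple of $\eps$. Then
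\[
|[z]|\le|z|,\qquad |z-[z]|\le\eps\big(\sqrt{3d}+|z|^2\big),
\]
and $([\tau],[z])$ takes $K\le K_\cM\eps^{-m}(3\eps^{-2})^{3d}=CN\eps^2$ values. By \eqref{eq:h},
\begin{equation}\label{eq:round}
\E\sup_G\big|h_G(\hat\tau,z)-h_G([\tau],[z])\big|
\le C\,\E\big[(1+|z|)\big(D(\hat\tau,\tau)+\eps+\eps|z|^2\big)\big]\le C\big(r_d(s)+\eps\big).
\end{equation}
The last step uses $\E|z|^3\le C$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:prompt}. So replacing $h_G(\hat\tau,z)$ by $h_G([\tau],[z])$ changes the expected supremum in \eqref{eq:reduce} by at most twice this amount.

\emph{III: Counting.}
Let the value $v=(\tau_v,z_v)$ of $([\tau],[z])$ have probability $\pi_v$ under $P$ and frequency $\hat\pi_v$ under $P_N$. The binomial variance gives $\E|\hat\pi_v-\pi_v|\le\sqrt{\pi_v/N}$. By \eqref{eq:h} and Cauchy--Schwarz,
\[
\E\sup_G\Big|\sum_v(\hat\pi_v-\pi_v)h_G(v)\Big|
\le C\sum_v(1+|z_v|)\sqrt{\frac{\pi_v}N}
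\le C\sqrt{\frac{K\,\E(1+|z|)^2}{N}}\le C\eps .
\]
Together with \eqref{eq:reduce} and \eqref{eq:round}, this proves \eqref{eq:main}.

It remains to check \eqref{eq:compare}. Call its right side $\beta$; we may assume $\beta<1$. Its first term gives $N^{-1/4}\le\beta^m$. Its other two terms give $N^{-1/4}\le\beta\,(n^{-1/6})^{2d+2}\le\beta^{2d+3}$. Hence $N^{-1}\le\beta^m\beta^{3(2d+3)}\le\beta^{m+6d+2}$.
\end{proof}

\begin{rmk}[Fixed prompts]
Our risk averages over the prompt, as the symmetrization steps in \cite{CWCLL} do. The text of \cite{CWCLL} also describes a risk in which one prompt is drawn and then fixed for each task. Theorem~\ref{thm:main} holds for this version too, provided the prompts depend measurably on the task. The measure $P$ is then random, but its mean and its $(\tau,z)$-marginal are unchanged. Step~II uses only the mean, and Step~III uses only the marginal.
\end{rmk}

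\section{Proof for parametric problem}\label{sec:par}

In this section $C$ and $1/c$ are polynomial in $d,\sigma_{\max},1/\sigma_{\min}$. Put $B=\Sigma^{1/2}$ and
\[
V=\E\|B-I\|^2+\lambda\E\|\Sigma_n-\Sigma\|^2 .
\]
Let $A$ be a positive semidefinite matrix determined by the prompt, and let $H=A-B$, so that $A^2-\Sigma=AH+HB$. Given $\Sigma$, the matrix $\Sigma_n$ is independent of $A$ and has mean $\Sigma$. Therefore
\begin{equation}\label{eq:expand}
\cR(x\mapsto Ax)-V=\E\big[2\langle H,B-I\rangle+\|H\|^2+\lambda\|AH+HB\|^2\big].
\end{equation}

\paragraph{I: A lower bound for every predictor.}
The first lemma combines a case of Gelbrich's bound \cite{Gelbrich} with the perturbation bound for matrix square roots \cite{vHA}. We prove both in passing.

\begin{lem}\label{lem:lower}
Let $G$ have finite risk, and let $A=(\E_x[G(x)G(x)^T])^{1/2}$. Then
\[
\cR(G)-V\ge c(1+\lambda)\,\E\|A-B\|^2-\frac{C}{1+\lambda}.
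\]
\end{lem}

\begin{proof}
Cauchy--Schwarz in each coordinate of an eigenbasis of $A$ gives $\E_x\langle G(x),x\rangle\le\tr A$. Hence $\E_x|G(x)-x|^2\ge\|A-I\|^2$, and so $\cR(G)\ge\cR(x\mapsto Ax)$. Next,
\[
\langle H,AH+HB\rangle=\tr(HAH)+\tr(HBH)\ge\sigma_{\min}\|H\|^2,
\]
so $\|AH+HB\|\ge\sigma_{\min}\|H\|$. With $a=1+\lambda\sigma_{\min}^2$, the integrand in \eqref{eq:expand} is therefore at least
\[
a\|H\|^2-2\|H\|\,\|B-I\|\ge\frac a2\|H\|^2-\frac2a\|B-I\|^2.\qedhere
\]
\end{proof}

\paragraph{II: The approximation error.}
The use of a signed square root as the feature map is from \cite{CWCLL}. We approximate it by explicit interpolation.

\begin{lem}\label{lem:approx}
Some $\theta^*\in\Theta$ satisfies $\cR(\theta^*)-V\le C(1+\lambda)\cE$.
\end{lem}

\begin{proof}
If $M<7$, take $\psi=0$. Otherwise let $r=\lfloor M/7\rfloor$. Let $g$ interpolate $\sqrt t$ linearly at the nodes $t_j=(j/r)^2$, $0\le j\le r^2$, with $g=0$ on $(-\infty,0]$ and $g=r$ on $[r^2,\infty)$. By concavity, $g(t)=rt^+-\sum_{j\ge1}\beta_j(t-t_j)^+$ with $\beta_j\ge0$. Taking $t$ large shows $\sum\beta_j=\sum\beta_jt_j=r$, so $g$ has path norm $3r$. At $t=(1-\alpha)t_j+\alpha t_{j+1}$, $0\le\alpha\le1$, we have $t-g(t)^2=\alpha(1-\alpha)/r^2$. For $t\ge r^2$ we have $t\le t^2/r^2$. Thus
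\begin{equation}\label{eq:sqrt}
0\le t-g(t)^2\le(1+t^2)/r^2\qquad(t\ge0).
\end{equation}

Take $Q=U$, $W=U^T$ and $\psi(t)=(\pi/2)^{1/4}(g(t)-g(-t))$, whose path norm is less than $7r\le M$. Given $\Sigma$, the coordinates $\zeta_j$ of $U^Ty_i$ are independent $\cN(0,\sigma_j^2)$ variables, and $\sqrt{\pi/2}\,\E|\zeta_j|=\sigma_j$. Since $\psi$ is odd, $U^T\E[A_{\theta^*}\mid\Sigma]\,U$ is diagonal with entries $\E\psi(\zeta_j)^2$. By \eqref{eq:sqrt}, the error $H=A_{\theta^*}-B$ satisfies $\|\E[H\mid\Sigma]\|\le CM^{-2}$.

Also, $A_{\theta^*}$ is a mean of $n$ conditionally independent matrices of norm at most $C|y_i|$. Its conditional fourth central moment is therefore at most $C/n^2$, and
\[
\E\big[\|H\|^2+\|H\|^4\big]\le C(M^{-4}+n^{-1}).
\]
Since $\|A_{\theta^*}H+HB\|\le C\|H\|+\|H\|^2$, the identity \eqref{eq:expand} gives
\[
\cR(\theta^*)-V\le CM^{-2}+C(1+\lambda)(M^{-4}+n^{-1}).
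\]
Finally, $2M^{-2}\le(1+\lambda)M^{-4}+(1+\lambda)^{-1}$.
\end{proof}

\paragraph{III: The statistical error.}
A network of bounded path norm is a scaled convex combination of single neurons; see for instance \cite{Bach}. The loss has degree eight in the network, so it suffices to control eight neurons at a time. We use the Marcinkiewicz--Zygmund inequality \cite{RL}: for independent copies $X_l$ of $X$ and $q\ge2$, with an absolute constant $C$,
\begin{equation}\label{eq:MZ}
\Big\|\frac1N\sum_{l=1}^NX_l-\E X\Big\|_{L^q}\le C\sqrt{q/N}\,\|X\|_{L^q}.
\end{equation}

\begin{lem}\label{lem:stat}
Let $\Delta=\sup_{\theta\in\Theta}|\cR_\Lambda(\theta)-\cR(\theta)|$, $d'=2d^2+24$ and $q=d'\log(3N)$. Then $\|\Delta\|_{L^q}\le C(1+\lambda)\cE$.
\end{lem}

\begin{proof}
For $v=(\alpha,w,b)\in[-1,1]^3$ let $\varphi_v(t)=\alpha(wt+b)^+$. For $\xi=(Q/\sqrt d,W/\sqrt d,v_1,\dots,v_8)\in[-1,1]^{d'}$ define
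\begin{align*}
A_j&=M^2Q\Big(\frac1n\sum_{i=1}^n\varphi_{v_{2j-1}}(Wy_i)\,\varphi_{v_{2j}}(Wy_i)^T\Big)Q^T\qquad(1\le j\le4),\\
F_\xi&=\langle A_1-I,A_2-I\rangle+\lambda\langle A_1A_2-\Sigma_n,A_3A_4-\Sigma_n\rangle .
\end{align*}
Every admissible $\psi$ equals $M\int\varphi_v\,\nu(dv)$ for a probability measure $\nu$: normalize each neuron and put the remaining mass at $v=0$. Fix the data and draw $v_1,\dots,v_8$ independently from $\nu$. Then $A_1,\dots,A_4$ are independent with mean $A_\theta$, so $F_\xi$ has mean $\ell_\theta$. Hence
\[
\Delta\le\sup_\xi|(P_N-P)F_\xi|,
\]
where $P_N$ and $P$ now denote the empirical and true means over tasks.

Let $T=1+\frac1n\sum_{i\le2n}|y_i|^2$. The norm of each $A_j$ and its Lipschitz constant in $\xi$ are at most $CM^2T$, and $\|\Sigma_n\|\le T$. So $|F_\xi|$ and its Lipschitz constant are at most $\Gamma=C(1+\lambda)M^8T^4$. Gaussian moments give $\|T\|_{L^{4q}}\le Cq$, hence $\|\Gamma\|_{L^q}\le C(1+\lambda)M^8q^4$.

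The grid $N^{-1/2}\mathbb Z^{d'}\cap[-1,1]^{d'}$ has at most $(3N)^{d'}=e^q$ points. Bounding the $q$-th power of a maximum by the sum of $q$-th powers and using \eqref{eq:MZ}, we see that the maximum of $|(P_N-P)F_\xi|$ on the grid has $L^q$ norm at most $Ce\sqrt{q/N}\,\|\Gamma\|_{L^q}$. Passing from the grid to the cube adds at most $CN^{-1/2}\|\Gamma\|_{L^q}$. The total is at most $C(1+\lambda)M^8q^5/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We have $\cR(\hat\theta)\le\cR(\theta^*)+2\Delta$. By Markov's inequality, $\Delta\le e^\gamma\|\Delta\|_{L^q}$ outside an event of probability at most $e^{-\gamma q}\le N^{-\gamma}$. Lemmas~\ref{lem:approx} and~\ref{lem:stat} therefore give
\[
\cR(\hat\theta)-V\le C(1+\lambda)\cE,
\]
both with the stated probability and in expectation. Lemma~\ref{lem:lower} applied to $G^\dagger$ gives the first bound. Applied to $x\mapsto A_{\hat\theta}x$, whose matrix is positive semidefinite, it gives the second.
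\end{proof}

\section{Conclusion}
The nonparametric bound follows from averaging over pairs of samples and counting on one finite partition. The same argument shows that the number of samples per task need not grow. In the Gaussian model, one global quadratic lower bound controls both the excess loss and the error of the transport map. We have not tried to optimize the exponent $1/(m+6d+2)$, and we do not determine the best joint dependence on $N$ and $n$.

\begin{thebibliography}{99}
\small
\bibitem{Ali} M.~Aliakbarpour, K.~Bairaktari, G.~Brown, A.~Smith, N.~Srebro and J.~Ullman. Metalearning with very few samples per task. arXiv:2312.13978, 2023.
\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{BH} A.~Bellet and A.~Habrard. Robustness and generalization for metric learning. \emph{Neurocomputing} 151, 2015.
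\bibitem{CLV} S.~Cl\'emen\c{c}on, G.~Lugosi and N.~Vayatis. Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.} 36, 2008.
\bibitem{CWCLL} F.~Cole, D.~Wang, Y.~Chen, Y.~Lu and R.~Lai. In-context operator learning on the space of probability measures. arXiv:2601.09979, 2026.
\bibitem{DSS} S.~Dereich, M.~Scheutzow and R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{Dudley} R.~M.~Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 1969.
\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015. arXiv:1312.2128.
\bibitem{Gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147, 1990.
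\bibitem{Gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{vHA} J.~L.~van Hemmen and T.~Ando. An inequality for trace ideals. \emph{Comm. Math. Phys.} 76, 1980.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{HL} H.~Huang and R.~Lai. Unsupervised solution operator learning for mean-field games via sampling-invariant parametrizations. Preprint, 2024.
\bibitem{Lei} J.~Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \emph{Bernoulli} 26, 2020. arXiv:1804.10556.
\bibitem{Martino} M.~Martino, B.~Hosseini, A.~Sagiv and A.~Taghvaei. On the error analysis of triangular transport maps for conditional generation via MMD-based objectives. arXiv:2610.33610, 2026.
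\bibitem{Mroueh} Y.~Mroueh. Towards a statistical theory of learning to learn in-context with transformers. \emph{NeurIPS Workshop on Optimal Transport and Machine Learning}, 2023.
\bibitem{RL} Y.-F.~Ren and H.-Y.~Liang. On the best constant in Marcinkiewicz--Zygmund inequality. \emph{Statist. Probab. Lett.} 53, 2001.
\bibitem{XM} H.~Xu and S.~Mannor. Robustness and generalization. \emph{Mach. Learn.} 86, 2012. arXiv:1005.2243.
\end{thebibliography}

\appendix

\section{Proof of the prompt estimate}\label{app:prompt}

This is the dyadic argument of \cite{DSS,FG}, with H\"older's inequality added for $d=6$.

\begin{proof}[Proof of Lemma~\ref{lem:prompt}]
Let $S_0=(-1,1]^d$ and $S_j=2^jS_0\setminus2^{j-1}S_0$ for $j\ge1$, and put $p_j=\rho(S_j)$. Let $\mathcal Q_{j,l}$ be the partition of $S_j$ cut out by the $2^{dl}$ dyadic subcubes of $2^jS_0$ of level $l$. Then
\begin{equation}\label{eq:dyadic}
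W_2^2(\hat\rho,\rho)\le C\sum_{j,l\ge0}4^{j-l}\sum_{Q\in\mathcal Q_{j,l}}|\hat\rho(Q)-\rho(Q)| .
\end{equation}
To see this, match as much mass as possible inside the cells of level $L$, then inside those of levels $L-1,\dots,0$, and match the rest arbitrarily. The first stage costs at most $C4^{-L}\sum_j4^jp_j$, which tends to $0$ as $L\to\infty$. After level $l$, the unmatched mass in $Q\in\mathcal Q_{j,l}$ is $|\hat\rho(Q)-\rho(Q)|$. Its cost at the next stage is at most $C4^{j-l}$ per unit; for $l=0$ use $|x-y|^2\le2|x|^2+2|y|^2$. This proves \eqref{eq:dyadic}.

Let $b=\max\{d,5\}$. By the binomial variance and Cauchy--Schwarz, the inner sum in \eqref{eq:dyadic} has mean at most $\min\{2p_j,2^{bl/2}\sqrt{p_j/s}\}$. Split the sum over $l$ where $2^{bl}$ passes $sp_j$. Since $b>4$, we obtain
\[
\E W_2^2(\hat\rho,\rho)\le C\sum_j4^j\min\big\{p_j,\;p_j^{1-2/b}s^{-2/b}\big\}.
\]
The numbers $a_j=8^jp_j$ have bounded sum by the moment assumption. Split at $J=\lfloor\log_8s\rfloor$ to get
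\[
\E W_2^2(\hat\rho,\rho)\le Cs^{-1/3}+Cs^{-2/b}\sum_{j\le J}2^{j(6/b-1)}a_j^{1-2/b}.
\]
The last sum is at most $Cs^{1/15}$ if $b=5$, and at most $C$ if $b>6$. If $b=6$, it is at most $C(J+1)^{1/3}$ by H\"older's inequality. Each case gives $Cr_d(s)^2$.
\end{proof}

\section{Counterexamples to the uncorrected statement}\label{app:counter}

Neither theorem depends on this appendix. The examples let a predictor memorize the training prompts through a distance function, as in the usual lower bounds for empirical measures \cite{Dudley}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\rho$ be supported where the first coordinate is at least $1$. Let $\cM$ consist of the tasks $(\rho,\delta_t)$, with $t$ uniform on the unit circle in $\mathrm{span}(e_2,e_3)$. A pair $p$ has a unique nearest point in $\cM$ unless the mean of $p_1$ is orthogonal to this plane, so the reach is $1$. Let $k(x,y)=\kappa(|x-y|)$, with $\kappa$ continuous and decreasing and $\kappa(0)=1$.

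Let $\Pi$ be the projection onto the closed unit ball. For a $1$-Lipschitz function $u:\cP_2\times\cP_2\to[0,1]$, set
\[
G_u(p;x)=\Pi\Big(\int y\,p_1(dy)\Big)-u(p)\,e_1 .
\]
Assumption~\ref{ass:lip} holds with $M_\cF=L_\cF=2$. On the task $t$ the output is $t-ue_1$, where $u=u(\hat\tau)$. Up to a term independent of $u$, the population and empirical losses on this task both have the form
\[
u^2+2u\bar x+2(1-\kappa(u)),
\]
where $\bar x\ge1$ is the population or sample mean of the first coordinate. This expression vanishes at $u=0$ and is positive otherwise.

Let $\cF$ contain the $G_u$ with $u=\min\{1,D(\cdot,S)\}$, for all sets $S$ of $N$ pairs, and also $G_\eta$ for one constant $\eta>0$. The training prompts are almost surely distinct, so the unique empirical minimizer has $S$ equal to the set of training prompts. For small $\eta$ the population minimizer is $G_\eta$, since $N$ points cannot approximate the circle arbitrarily well. Let $\omega$ be the minimum of $1$ and the distance from a new prompt to the nearest training prompt. Taking $\eta$ small enough, we obtain
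\begin{equation}\label{eq:gaplower}
\E\big[\cR(G_\Lambda^*)-\cR(G^*)\big]\ge\E\big[\omega+1-\kappa(\omega)\big].
\end{equation}

(a) Take $d=3$, $\rho=\delta_{e_1}$ and $\kappa(r)=\sum_{j\ge1}e^{-4^jr^2}/(j(j+1))$. This mixture of Gaussian kernels is bounded, continuous and characteristic, and it vanishes at infinity. It therefore satisfies \cite[Assumption~5]{CWCLL}. Keeping the terms $j\ge J$ gives $1-\kappa(2^{-J})\ge(1-e^{-1})/J$. The points within distance $1/N$ of the $N$ training points cover at most half the circle, so $\omega\ge1/N$ with probability at least $1/2$. By \eqref{eq:gaplower} the gap is at least $c/\log N$. For $s=N=n^{10}$, the expression \eqref{eq:source} is $O(N^{-1/60})$.

(b) Take $d=6$, $\kappa(r)=e^{-r^2}$, $n=s=64^{2J}$ and $N=s^{10}$. Then \eqref{eq:source} is $O(s^{-1/6})$. For $1\le j\le J$, let $\rho$ spread mass $p_j=64^{-j}/J$ uniformly over $Q_j=4^j[1,2]^6$, and put the remaining mass at $e_1$. The third moment is at most $1+(2\sqrt6)^3$, and $sp_j\ge\sqrt s/J\ge1$.

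Let $h_j=4^{j-1}(sp_j)^{-1/6}$, which is less than the distance from $Q_j$ to the rest of the support. Suppose that a training prompt has at most $2sp_j$ points in $Q_j$. The fraction of $Q_j$ within distance $h_j$ of its source points is then at most $2sp_j(2h_j/4^j)^6=1/32$. Chernoff's bound and a union bound show that, outside an event of probability $2NJe^{-c\sqrt s/J}=o(1)$, the following holds for every training prompt and every $j$. The training prompt has at most $2sp_j$ points in $Q_j$, and the new prompt has at least $sp_j/2$ points in the uncovered part of $Q_j$.

Any coupling of the two source measures moves each of these points by at least $h_j$. The squared distance from the new prompt to every training prompt is thus at least
\[
\frac12\sum_{j=1}^Jp_jh_j^2=\frac{s^{-1/3}}{32}\sum_{j=1}^J16^jp_j^{2/3}=\frac1{32}\Big(\frac Js\Big)^{1/3}.
\]
By \eqref{eq:gaplower}, the gap is at least $c\,r_6(s)$ for large $J$.
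\end{proof}

\end{document}
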